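\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Ec}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathrm R_{\Uc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\eps}{\varepsilon}

\title{Bagging Attains the Optimal Tradeoff Between\\ Data and Model Size in Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial robustness is often said to require more data, and often said to require larger models. We determine the rate at which one can replace the other. For any class of VC dimension $d$ and any perturbation sets of size at most $2^L$, the majority vote of $k\ge3$ bagged robust empirical risk minimizers has expected robust risk $O\big(\frac dn(1+\frac Lk)\big)$ from $n$ robustly realizable examples. We then prove that, in the worst case, no learner makes better use of model size. For a class of ReLU networks with $W$ trainable parameters, bagging is minimax optimal up to constants among all learners that output $kW$ parameters, whatever their architecture, for every $k\ge 3$ and every $n$. We obtain the same tradeoff for $\ell_\infty$ attacks on $p$-pixel images, where $L=\Theta(p)$, when size is measured in bits. Until the non-robust sample complexity is reached, the worst-case price of robust risk $\eps$ is $(\text{examples})\times(\text{parameters})=\Theta(W^2L/\eps)$.
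\end{abstract}

\section{Introduction}

Accurate classifiers can often be made to fail by small changes to their inputs \citep{Sze14}. Two remedies recur in the literature: collect more data \citep{Sch18}, or train a larger model \citep{Mad18,BS21}. This paper shows that they are the two ends of one tradeoff.

Let $\X$ be an instance space, and let $\Uc(x)\subseteq\X$ be the nonempty set of perturbations available to an adversary at $x$. The robust risk of $g:\X\to\{\pm1\}$ under a distribution $P$ is
\[
\Risk(g;P)=\Pr_{(x,y)\sim P}\big[\exists z\in\Uc(x):\ g(z)\ne y\big].
\]
We assume that $P$ is \emph{robustly realizable} by a class $\Fc$, meaning $\inf_{f\in\Fc}\Risk(f;P)=0$. A \emph{robust empirical risk minimizer} (RERM) returns a member of $\Fc$ with the fewest robust errors on its input. We measure the strength of the adversary by a bound $|\Uc(x)|\le 2^L$. For $\ell_\infty$ attacks on digital images, $L$ is proportional to the number of pixels.

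Two extremes are understood. If $\Fc$ has VC dimension $d$, one RERM reaches risk $\eps$ with $\widetilde O(dL/\eps)$ examples \citep{AKM22}, and no learner confined to $\Fc$ can avoid all dependence on $\Uc$ \citep{MHS19}. At the other extreme, \citet{Mon26} proved that $O(d/\eps)$ examples suffice for a vote of $O(d^\star)$ bagged RERMs, where $d^\star$ is the dual VC dimension. \citet{HS26} independently obtained the same sample complexity. So the factor $L$ can be removed from the data at the price of a model $d^\star$ times larger. Even for halfspaces, $d^\star$ is about the input dimension.

These results do not say what an ensemble of ten or a hundred models achieves. \citet{Mon26} shows that fewer than $d^\star$ oracle calls can fail at any prescribed sample size, which suggests that small ensembles achieve nothing. However, the perturbation sets in that construction grow with the sample size. Its obstruction also concerns access to $\Fc$ rather than model size: for each hard class, one fixed predictor is perfect on all the hard distributions. We therefore ask:
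\begin{center}
\emph{How much data does robust learning need when the model may be $k$ times larger than the target?\\ Can any architecture use the extra size better than an ensemble?}
\end{center}

\subsection{Main Results}

Let $\Pi_\Fc(m)$ be the largest number of labelings that $\Fc$ induces on $m$ instances. For an integer $W\ge1$ and a real $\Delta\ge2$, say that $\Fc$ has \emph{growth $(W,\Delta)$} if
\[
\Pi_\Fc(m)\le(\Delta m/W)^W\qquad\text{for all }m\ge W.
\]
By Sauer's lemma, a class of VC dimension $d\ge 1$ has growth $(d,3)$. For ReLU networks of constant depth, one can take $W$ proportional to the number of weights and $\Delta$ polynomial in it \citep{BHLM19}. Throughout, $O$, $\Omega$ and $\Theta$ hide universal constants, logarithms are in base $2$, and we make the usual measurability assumptions.

Our learner is bagging \citep{Bre96}, in the half-sampling form of \citet{HS26}. The RERM is an arbitrary deterministic function of its input multiset.

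\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\centerline{\textbf{Algorithm 1: Bagging with $k$ Voters}}
\textbf{Input:} A sample $S$ of size $n$, an integer $k$, and an RERM for $\Fc$.\\
1. For $j=1,\dots,k$, form $S_j$ by keeping each example of $S$ independently with probability $1/2$.\\
2. Let $f_j$ be the output of the RERM on $S_j$.\\
\textbf{Output:} The majority vote $\widehat g$ of $f_1,\dots,f_k$, with ties labeled $+1$.
\end{minipage}}
\end{center}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Fc$ have growth $(W,\Delta)$, and let $|\Uc(x)|\le2^L$ for all $x$. For every $k\ge3$, every $n\ge1$ and every robustly realizable $P$, Algorithm 1 satisfies
\[
\E\,\Risk(\widehat g;P)=O\left(\frac Wn\Big(\log\Delta+\frac Lk\Big)\right).
\]
In particular, the expected risk is $O\big(\frac dn(1+\frac Lk)\big)$ when $\Fc$ has VC dimension $d$.
\end{theorem}

Each doubling of the ensemble thus halves the extra cost of robustness. The dual VC dimension does not appear.

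To compare bagging with other uses of model size, fix an \emph{output class} $\Gc\subseteq\{\pm1\}^\X$ and define
\[
\Ec_n(\Fc,\Uc;\Gc)=\inf_{\mathsf{ALG}}\ \sup_P\ \E_{S\sim P^n}\,\Risk(\mathsf{ALG}(S);P).
\]
The supremum is over distributions robustly realizable by $\Fc$. The infimum is over randomized learners with outputs in $\Gc$. They know $\Fc$ and $\Uc$ and have no computational limits. We measure the size of $\Gc$ by its \emph{VC density},
\[
\dens(\Gc)=\limsup_{m\to\infty}\frac{\log\Pi_\Gc(m)}{\log m}.
\]
This is at most the VC dimension of $\Gc$. It is also at most $D$ for any \emph{$D$-parameter model}, by which we mean a fixed finite computation with $D$ trainable real parameters, built from arithmetic, comparisons and exponentials. Indeed, such a family is definable in an o-minimal structure \citep{Wil96}, and so has $\Pi_\Gc(m)\le C_\Gc m^D$ \citep{ADHMS16}. This covers ReLU networks and transformers of any depth, with any number of frozen weights, applied to any fixed finite-dimensional feature map. The outputs of Algorithm 1 form a class of density at most $kW$.

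Our hard class $\Fc_{W,B}$ has $W$ real parameters $t=(t_1,\dots,t_W)$. An instance $(c,e)\in[W]\times\mathbb R^{2B}$ names one parameter and $B$ possibly empty intervals, and
\begin{equation}\label{eq:class}
f_t(c,e)=+1\iff t_c\in\bigcup_{j=1}^B(e_{2j-1},e_{2j}).
\end{equation}
The condition is equivalent to $\sum_j\mathrm{ReLU}(\min\{t_c-e_{2j-1},\,e_{2j}-t_c\})>0$. Hence $f_t$ is a ReLU network of constant depth with $O(W+B)$ weights.

\begin{theorem}[Lower bound for all architectures]\label{thm:lower}
Let $W,L\ge1$ and $B\ge4$ be integers. The class $\Fc_{W,B}$ has growth $(W,5B)$ and VC dimension $\Theta(W\log B)$. There is a perturbation map with $x\in\Uc(x)$ and $|\Uc(x)|\le2^L$ such that
\[
\Ec_n(\Fc_{W,B},\Uc;\Gc)=\Omega\left(\min\Big\{1,\ \frac Wn\Big(\log B+\frac Lk\Big)\Big\}\right)
\]
for every $n\ge 1$, every integer $1\le k\le B/4$, and every $\Gc$ with $\dens(\Gc)\le kW$. If $B\ge L$, this holds for every $k\ge1$.
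\end{theorem}

The two theorems match. Applying them with $k=\lfloor D/W\rfloor$ and $k=\lceil D/W\rceil$ shows that a single learning problem exhibits the entire tradeoff.

\begin{corollary}[Data versus parameters]\label{cor:law}
Take $B\ge L$ in Theorem~\ref{thm:lower}. Let $D\ge3W$, and let $\eps$ be below a universal constant. With the best $D$-parameter model, the number of examples necessary and sufficient for expected robust risk $\eps$ is
\[
\Theta\left(\frac{W\log B}{\eps}+\frac{W^2L}{D\,\eps}\right).
\]
\end{corollary}

The first term is the cost of learning without an adversary. The second is the cost of robustness.

The perturbation sets in Theorem~\ref{thm:lower} are designed for the proof, and the instances contain very large integers. Our last result shows that the tradeoff persists under the standard threat model, with everything stored in finitely many bits.

\begin{theorem}[Lower bound for $\ell_\infty$ attacks]\label{thm:pixels}
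Let $W\ge 2$ be even, $k\ge1$, and $p\ge\max\{252k,\,2\lceil\log W\rceil\}$. Let $\X=\{0,1,2,3\}^p$ and $\Uc(x)=\{z\in\X:\|z-x\|_\infty\le1\}$. There is a class $\Fc$ of growth $(W,11k)$, whose members are specified by $W$ parameters of $b=\lfloor p/(42k)\rfloor$ bits each, such that for every $n\ge 1$,
\[
\log|\Gc|\le kWb\quad\Longrightarrow\quad
\Ec_n(\Fc,\Uc;\Gc)=\Omega\left(\min\Big\{1,\ \frac{Wp}{kn}\Big\}\right).
\]
\end{theorem}

For $k\ge3$, Algorithm 1 stores $kWb$ bits and has risk $O\big(\frac Wn(\log k+\frac pk)\big)$ on this class. It is therefore optimal for its size whenever $k\log k\le p$.

\section{Discussion, Implications, and Related Work}

\paragraph{Sample and Oracle Complexity.} Algorithm 1 makes $k$ oracle calls, all in parallel. By Theorem~\ref{thm:upper}, a problem on which $k\ge 3$ calls leave constant risk with $n\gg d$ examples must have $L=\Omega(nk/d)$. The sharp transition at $d^\star$ found by \citet{Mon26} is thus the limit $L\to\infty$ of a gradual tradeoff. For $L=0$ and $k=3$, our rate is the optimal in-expectation rate of majority-of-three \citep{AHLZ24}.

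\paragraph{The Tradeoff in Terms of VC Dimension.} Let $Cd\le D\le2^{d/C}$ for a large constant $C$. Over target classes of VC dimension at most $d$, with output classes of VC dimension at most $D$, the worst-case sample complexity lies between
\[
\Omega\left(\frac d\eps+\frac{d^2L}{\eps D\log^2D}\right)\qquad\text{and}\qquad O\left(\frac d\eps+\frac{d^2L\log D}{\eps D}\right).
\]
For the upper bound, votes of $k$ hypotheses have VC dimension $O(dk\log k)$. For the lower bound, take $B=4D$, $W=\Theta(d/\log D)$ and $k=\lceil D/W\rceil$ in Theorem~\ref{thm:lower}.

\paragraph{Robustness and Overparameterization.} \citet{BS21} show that smoothly interpolating noisy labels requires many parameters, and they raise the relation to robust generalization as an open problem. \citet{Nak19} gives tasks on which no simple classifier is robust. \citet{GJMMW22} derive large models from computational constraints. In our setting the labels are noiseless, a small robust classifier exists, and computation is free. Extra size is needed only because the data do not identify that classifier. \citet{HS26} suggest informally that aggregation acts as overparameterization. Corollary~\ref{cor:law} shows that, in the worst case, it is an optimal form of it.

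\paragraph{Continuous Perturbations with Tolerance.} Consider balls of radius $r$ in any norm on $\mathbb R^p$, and suppose that $P$ is robustly realizable at radius $(1+\alpha)r$, as in \citet{APU23}. Fix a maximal $\alpha r$-separated set $N$, and train against the points of $N$ in the larger ball. By comparing volumes, there are at most $(3+2/\alpha)^p$ of them. At test time, round the input to its nearest point of $N$. Every radius-$r$ perturbation rounds to one of those points, so Theorem~\ref{thm:upper} applies with $L=p\log(3+2/\alpha)$.

\paragraph{Sources of the Techniques.} Fixing perturbations inside a leave-one-out analysis is due to \citet{Mon26} and \citet{HS26}. Lemma~\ref{lem:moment} combines the counting argument of the latter with the second-moment idea of \citet{AHLZ24}. Lemma~\ref{lem:hidden} adapts the hidden-target arguments of \citet{MHS19} and \citet{Mon26}. Using Ramsey's theorem to obtain order invariance is classical \citep{MSM85,ALMM19}, and Lemma~\ref{lem:switch} is related to the shrinking of indiscernibles in model theory \citep{Sim15}. \citet{BKT26} use Ramsey arguments for the related problem of extending partial concept classes to total ones. Theorem~\ref{thm:pixels} uses polynomial fingerprints and parity secret sharing, both standard.

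\paragraph{Limitations.} Our bounds concern expected risk in the realizable setting, and the lower bounds are worst-case. We do not have one instance that combines norm balls with the real-parameter count of Theorem~\ref{thm:lower}. We also leave open whether Theorem~\ref{thm:upper} extends to neural networks and continuous balls without tolerance.

\section{Technical Overview}

\subsection{Upper Bound}

Earlier analyses choose one perturbation of each example and show that few voters misclassify it. With a small ensemble this is too weak to survive a union bound over $2^L$ perturbations.

We choose instead a \emph{core} of about $2^{O(L/k)}$ perturbations of each example. A greedy choice ensures that, for every fixed perturbation $z$, a voter is right on the core but wrong on $z$ with probability $2^{-\Omega(L/k)}$. The chance that this happens to $k/4$ voters at the same $z$ is then small enough for the union bound. Errors on the core cost only the logarithm of its size, which gives the term $L/k$. The core exists only in the analysis.

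\subsection{Lower Bounds}

\paragraph{Hiding the Target.} Examples come in pairs with opposite labels. The target is robustly correct on one member of each pair, selected by a parity of $\Omega(L/k)$ secret bits. There are $\Theta(W)$ independent secrets. Until it has seen $\Omega(WL/k)$ examples, the learner cannot tell which member will be tested, so its output must handle both. It remains to show that a small output class cannot do this.

\paragraph{Real Parameters.} In Theorem~\ref{thm:lower}, the pairs are built from a long increasing sequence of numbers. After an application of Ramsey's theorem, an output class of density $kW$ can compare its input with only $kW$ of these numbers. The adversary moves interval endpoints within the gaps between them. This turns a perturbation of a positive example into a perturbation of a negative one without changing the prediction.

\paragraph{Bits.} In Theorem~\ref{thm:pixels}, the pairs are built from a polynomial with $5k$ coefficients. The target stores one evaluation of it. The $\ell_\infty$ balls overlap in such a way that a predictor handling both members of the pairs determines the whole polynomial.

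\section{Proof of Theorem~\ref{thm:upper}: Upper Bound}

Fix a robustly realizable sequence $T=((x_i,y_i))_{i=1}^{n+1}$. Let $A$ be a uniformly random subset of $[n+1]$, and let $f_A$ be the RERM output on the examples indexed by $A$. Let $\mu_i$ be the law of $f_A$ conditioned on $i\notin A$. When Algorithm 1 runs on $T$ without example $i$, its voters are $k$ independent draws from $\mu_i$. Let $\pi_i$ be the probability that their vote makes a robust error on $(x_i,y_i)$. For $V\subseteq\Uc(x_i)$, put
\[
\err_i(V)=\mu_i\{f:\ f(z)\neq y_i\text{ for some }z\in V\}.
\]

\subsection{Leave-One-Out Errors on Small Sets}

\begin{lemma}\label{lem:moment}
Let $v\ge1$ and $\Lambda=\log(\Delta v)$. Let $V_i\subseteq\Uc(x_i)$ satisfy $|V_i|\le v$ for every $i$.
\begin{enumerate}
\item[(a)] $\sum_i\err_i(V_i)^2=O(W\Lambda)$.
\item[(b)] After at most $4W\Lambda^2$ indices are deleted, the remaining sum is $O(W)$.
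\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_1\ge\rho_2\ge\cdots$ be the numbers $\err_i(V_i)$ in decreasing order, followed by zeros. Fix $W\le q\le n+1$, and let $I$ consist of the indices of the $q$ largest. Define the random set
\[
J=\{i\in I:\ f_A(z)\ne y_i\text{ for some }z\in V_i\}.
\]
The RERM is robustly correct on its input, so $J\cap A=\emptyset$. Thus $\Pr[J=J_0]\le2^{-|J_0|}$ for every $J_0$, and the entropy of $J$ is at least $\E|J|$. Also, $J$ is determined by the labels of $f_A$ on at most $qv$ fixed instances. Hence
\[
\frac{q\rho_q}{2}\le\frac12\sum_{i\in I}\err_i(V_i)=\E|J|\le W\log\frac{\Delta vq}{W}.
\]
Taking $q=jW$ gives $\rho_{jW}\le2(\Lambda+\log j)/j$. For every integer $s\ge1$, it follows that
\[
\sum_{q>sW}\rho_q^2\le4W\sum_{j\ge s}\frac{(\Lambda+\log j)^2}{j^2}
=O\left(\frac{W(\Lambda+\log s)^2}{s}\right),
\]
where we summed over dyadic ranges of $j$ and used $\Lambda\ge1$. For (a), take $s=\lceil\Lambda\rceil$ and bound each of the first $sW$ terms by $1$. For (b), take $s=\lceil\Lambda\rceil^2$.
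\end{proof}

\subsection{A Core of Perturbations}

\begin{lemma}\label{lem:core}
If $k\ge3$, then $\pi_i\le32\err_i(\Uc(x_i))^2$. If $k\ge5$, then for every $v\ge1$ there is $V_i\subseteq\Uc(x_i)$ with $|V_i|\le v$ and
\[
\pi_i\le32\err_i(V_i)^2+2^{L+k}v^{-k/4}.
\]
\end{lemma}

\begin{proof}
Let $\theta=\max\{2,k/4\}$. For $N\sim\mathrm{Bin}(k,\rho)$, Markov's inequality gives
\begin{equation}\label{eq:binomial}
\Pr[N\ge\theta]\le\frac{\E[N(N-1)]}{\theta(\theta-1)}\le\frac{2k^2\rho^2}{\theta^2}\le32\rho^2.
\end{equation}
A robust error requires at least $\lceil k/2\rceil\ge\theta$ voters to be wrong at a common $z\in\Uc(x_i)$. This proves the first claim.

For the second, start with $V_i=\emptyset$. As long as some $z\in\Uc(x_i)$ increases $\err_i(V_i)$ by more than $1/v$, add it to $V_i$. The process stops after fewer than $v$ steps. At that point, for every $z\in\Uc(x_i)$,
\begin{equation}\label{eq:core}
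\mu_i\{f:\ f\text{ is correct on all of }V_i\text{ and }f(z)\ne y_i\}\le1/v.
\end{equation}
If the vote is wrong at $z$, then one of two events occurs. The first is that at least $k/4$ voters err on $V_i$. Since $k\ge5$, their number is then at least $\theta$, and \eqref{eq:binomial} applies. The second is that at least $k/4$ voters lie in the set in \eqref{eq:core}. A union bound over $z$ and over subsets of voters bounds its probability by $2^L2^kv^{-k/4}$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A sample $T\sim P^{n+1}$ is robustly realizable almost surely. By exchangeability, $\E\,\Risk(\widehat g;P)=\E\sum_i\pi_i/(n+1)$. It suffices to prove $\sum_i\pi_i=O(W(\log\Delta+L/k))$ for each such $T$.

Put $\Lambda_0=\log\Delta+L$. For $k\in\{3,4\}$, the first claim of Lemma~\ref{lem:core} and Lemma~\ref{lem:moment}(a), with $V_i=\Uc(x_i)$, give $\sum_i\pi_i=O(W\Lambda_0)$, as required.

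Let $k\ge5$. The same claim and Lemma~\ref{lem:moment}(b) give a set $I$ of at most $4W\Lambda_0^2$ indices with $\sum_{i\notin I}\pi_i=O(W)$. For $i\in I$, use the second claim of Lemma~\ref{lem:core} with $v=16\Delta\,2^{8L/k}$. Then
\[
2^{L+k}v^{-k/4}=2^{-L}\Delta^{-k/4}\le2^{-\Lambda_0}.
\]
Applying Lemma~\ref{lem:moment}(a) to the cores gives
\[
\sum_{i\in I}\pi_i\le O\big(W\log(\Delta v)\big)+4W\Lambda_0^2\,2^{-\Lambda_0}
=O\big(W(\log\Delta+L/k)\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Lower Bound for All Architectures}

\subsection{Hiding the Target}

The following lemma is used in both lower bounds. For $\sigma,s\in\mathbb F_2^b$, write $\chi_\sigma(s)=(-1)^{\langle\sigma,s\rangle}$.

\begin{lemma}\label{lem:hidden}
Let $w\ge1$ and $b\ge6$. For each block $c\in[w]$, each $\sigma\in\mathbb F_2^b$ and each label $y$, let $Q_{c,\sigma,y}$ be a finitely supported distribution on $\X\times\{y\}$. Let $Q$ be their uniform mixture. Suppose that there are an example $(x_0,y_0)$ and hypotheses $f^s\in\Fc$, indexed by $s\in(\mathbb F_2^b)^w$, such that:
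\begin{enumerate}
\item[(i)] each $f^s$ is robustly correct on $(x_0,y_0)$, and $\Risk(f^s;Q_{c,\sigma,y})=0$ whenever $y=\chi_\sigma(s_c)$;
\item[(ii)] every $g\in\Gc$ has $\Risk(g;Q)\ge1/4$.
\end{enumerate}
Then $\Ec_n(\Fc,\Uc;\Gc)\ge\frac18\min\{1,wb/(16n)\}$.
\end{lemma}

\begin{proof}
Let $\lambda=\min\{1,wb/(16n)\}$. Define $P_s$ as follows. With probability $1-\lambda$, output $(x_0,y_0)$. Otherwise draw $c$ and $\sigma$ uniformly, and sample from $Q_{c,\sigma,\chi_\sigma(s_c)}$. By (i), $P_s$ is robustly realizable.

Draw $s$ uniformly, then a training sample and a test example from $P_s$. Condition on the test example being of the second kind, with latent variables $(c,\sigma)$. The expected number of training examples from block $c$ is $\lambda n/w\le b/16$, so there are more than $b/2$ with probability at most $1/8$. Therefore $\sigma$ lies in the span of their $\sigma$-vectors with probability at most $1/8+2^{-b/2}\le1/4$.

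Given the training sample and its latent variables, $s_c$ is uniform on the solutions of the observed linear equations. If $\sigma$ is outside the span, the test label is thus uniform. In every case its law is within total variation $1/2$ of uniform. So the joint law of the sample and the test example is within total variation $1/8$ of the law in which the test example is drawn independently from $Q$. By (ii), the learner errs with probability at least $1/4-1/8$. Removing the conditioning, its expected risk averaged over $s$ is at least $\lambda/8$.
\end{proof}

\subsection{Construction}\label{sec:construction}

Fix an integer $k\le B/4$ with $L\ge24k$.

\paragraph{Parameters.} Put $b=\lfloor\log k+L/(4k)\rfloor$ and $K=2^b$, and identify $[K]$ with $\mathbb F_2^b$. Then
\begin{equation}\label{eq:params}
b\ge\max\{6,\,L/(8k)\},\qquad 4k\le K\le k\,2^{L/(4k)}.
\end{equation}

\paragraph{Layouts and Targets.} Order $\Ic=[W]\times[K]\times\{0,1,2\}\times[2k]$ lexicographically. We call the first coordinate of an index its \emph{block} and the last its \emph{offset}. A \emph{layout} is a strictly increasing map $a:\Ic\to\mathbb N$. Given $a$, put $t_{c,i}=a(c,i,2,1)-1/2$. For every offset $u$,
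\[
a(c,i,0,u)<a(c,i,1,u)<t_{c,i}<a(c,i,2,u).
\]
For $s\in[K]^W$, let $f^s$ be the hypothesis \eqref{eq:class} with parameters $(t_{c,s_c})_{c\in[W]}$.

\paragraph{Perturbations.} Fix $c,\sigma,y$, an offset $u$, and a set $R=\{r_1<\dots<r_{4k}\}\subseteq[K]$ with $r_{4k}=K$. Put $r_0=0$. Let $z_a(c,\sigma,y,u,R)$ be the instance $(c,e)$ with
\[
e_{2j-1}=\begin{cases}a(c,r_{j-1}+1,0,u),&y=+1,\\ a(c,r_j,0,u),&y=-1,\end{cases}
\qquad
e_{2j}=\begin{cases}a(c,r_j,2,u),&\chi_\sigma(r_j)=+1,\\ a(c,r_j,1,u),&\chi_\sigma(r_j)=-1,\end{cases}
\]
for $j\in[4k]$. These $8k$ endpoints are strictly increasing. Here and below, unused endpoints are set to $0$. By inspection,
\begin{equation}\label{eq:labels}
f^s\big(z_a(c,\sigma,y,u,R)\big)=\begin{cases}\chi_\sigma(s_c),&s_c\in R,\\ y,&s_c\notin R.\end{cases}
\end{equation}

Next choose a center $x_a(c,\sigma,y)$ in block $c$. It has a single interval with non-integer endpoints, which contains every $t_{c,i}$ if $y=+1$ and none of them if $y=-1$. There are countably many tuples $(k,a,c,\sigma,y)$, so all centers can be chosen distinct. Let $\Uc(x_a(c,\sigma,y))$ consist of the center and all the instances $z_a(c,\sigma,y,u,R)$. For any $x$ that is not a center, let $\Uc(x)=\{x\}$. This defines one map $\Uc$ for all admissible $k$. By \eqref{eq:params} and $(4/\mathrm e)^{4k}\ge2k+1$, the set at a center has size at most
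\[
1+2k\binom K{4k}\le(2k+1)\Big(\frac{\mathrm eK}{4k}\Big)^{4k}\le\Big(\frac Kk\Big)^{4k}\le2^L.
\]

\paragraph{Distributions.} Let $Q^a_{c,\sigma,y}$ be the point mass at $(x_a(c,\sigma,y),y)$, and let $Q^a$ be their uniform mixture. Let $x_0$ have only empty intervals, and let $y_0=-1$. By \eqref{eq:labels}, condition (i) of Lemma~\ref{lem:hidden} holds for every layout. We now find a layout satisfying (ii).

\subsection{A Small Output Class Makes Few Comparisons}

Let $\dens(\Gc)\le kW$. For every layout $a$, choose $g_a\in\Gc$ minimizing $\Risk(g;Q^a)$. The minimum exists because the risk takes finitely many values.

A \emph{configuration} is a triple $(a,c,e)$, where $a:\Ic\to\mathbb R$ and $e\in\mathbb R^{8k}$ are strictly increasing and $c\in[W]$. Its \emph{type} records $c$ and the outcome ($<$, $=$ or $>$) of every comparison between an entry of $a$ and an entry of $e$. There are finitely many types, and a configuration of a given type is determined by its set of values.

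Ramsey's theorem states that every two-coloring of the $r$-subsets of an infinite set is constant on the $r$-subsets of some infinite subset. Apply it once per type, coloring by $g_a(c,e)$. We obtain an infinite $H\subseteq\mathbb N$ and a function $\Psi$ of the type alone such that
\begin{equation}\label{eq:ramsey}
g_a(c,e)=\Psi(a,c,e)\qquad\text{whenever all entries of $a$ and $e$ lie in $H$.}
\end{equation}
Since it depends only on the type, $\Psi$ is defined on all real configurations.

An index $\iota\in\Ic$ is \emph{tied} if $a(\iota)$ equals an entry of $e$. A \emph{switch} is a configuration with a distinguished tied index, such that $\Psi$ changes when the corresponding entry of $e$ is moved slightly in at least one of the two directions. The \emph{support} of a switch is the set of all its tied indices.

\begin{lemma}\label{lem:switch}
Any family of switches with pairwise disjoint supports has at most $kW$ members.
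\end{lemma}

\begin{proof}
Consider $D$ such switches, with distinguished indices $\iota_1,\dots,\iota_D$. Identify $\Ic$ with $\{1,\dots,|\Ic|\}$ in order. Realize the type of switch $l$ by a configuration $(a^0,c_l,e^l)$ in which $a^0$ is the identity and all untied entries of $e^l$ are more than $1/4$ away from every integer.

Fix a set $\Xi\subset(0,1/4)$ of size $m$. For $\xi\in\Xi$, obtain $e^{l,\xi}$ from $e^l$ by moving the entry at $\iota_l$ to $\iota_l+\xi$. For $\zeta\in\Xi^D$, obtain $a^\zeta$ from $a^0$ by moving each $\iota_l$ to $\iota_l+\zeta_l$. For $l'\ne l$, the index $\iota_{l'}$ is untied in switch $l$, so its movement changes no comparison with $e^{l,\xi}$. Therefore
\[
\Psi(a^\zeta,c_l,e^{l,\xi})=\varphi_l\big(\operatorname{sign}(\xi-\zeta_l)\big)
\]
for a function $\varphi_l$ on $\{-1,0,1\}$. By the definition of a switch, $\varphi_l$ is not constant.

Suppose $\zeta_l<\zeta'_l$. At $\xi=\zeta_l$, the values for $\zeta$ and $\zeta'$ are $\varphi_l(0)$ and $\varphi_l(-1)$. At $\xi=\zeta'_l$, they are $\varphi_l(1)$ and $\varphi_l(0)$. At least one of these pairs differs. Hence the $m^D$ choices of $\zeta$ give distinct labelings of the $Dm$ pairs $(l,\xi)$.

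Map the finitely many numbers used into $H$ by a strictly increasing map. This preserves types, so \eqref{eq:ramsey} gives $\Pi_\Gc(Dm)\ge m^D$. As $m$ is arbitrary, $D\le\dens(\Gc)\le kW$.
\end{proof}

\subsection{Opposite Labels Receive the Same Prediction}

\begin{lemma}\label{lem:layout}
If the layout $a$ takes values in $H$, then $\Risk(g;Q^a)\ge1/4$ for every $g\in\Gc$.
\end{lemma}

\begin{proof}
It suffices to consider the minimizer $g_a$. Let $\nu_c$ be the largest number of switches whose supports are pairwise disjoint and contained in block $c$. Lemma~\ref{lem:switch} gives $\sum_c\nu_c\le kW$, so at least half of the blocks have $\nu_c<2k$. Fix such a block $c$.

There are $2k$ offsets. Hence for some offset $u$, no switch has its support inside
\[
\Ic_{c,u}=\{c\}\times[K]\times\{0,1,2\}\times\{u\}.
\]
Call $\iota$ \emph{pivotal} if $\{\iota\}$ is the support of a switch. Block $c$ has at most $2k-1$ pivotal indices. Choose $R\subseteq[K]$ of size $4k$ that contains $K$ and, for each pivotal index $(c,i,\cdot,\cdot)$, contains $\{i-1,i\}\cap[K]$.

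Fix $\sigma$, and write $z_a(c,\sigma,y,u,R)=(c,e^y)$. We claim that $\Psi(a,c,e^{+1})=\Psi(a,c,e^{-1})$.

First increase the entries of $e^y$ by $1/2$, one at a time. Throughout, the tied indices lie in $\Ic_{c,u}$. A change in $\Psi$ would give a switch supported there, so $\Psi$ does not change. Call the result $\tilde e^y$. It has no ties.

The tuples $\tilde e^{+1}$ and $\tilde e^{-1}$ differ only in the left endpoints of intervals $j$ with $r_{j-1}+1<r_j$. For such $j$, no index $(c,i,\cdot,\cdot)$ with $r_{j-1}<i\le r_j$ is pivotal. Indeed, $i\notin R$ when $i<r_j$, and $i-1\notin R$ when $i=r_j$. Now slide these left endpoints, one at a time, from $a(c,r_{j-1}+1,0,u)+1/2$ to $a(c,r_j,0,u)+1/2$. The moving endpoint meets no other endpoint. At each moment at most one index is tied, and that index is not pivotal. So $\Psi$ never changes, which proves the claim.

By \eqref{eq:ramsey}, $g_a$ gives the same label to a perturbation of $x_a(c,\sigma,+1)$ and a perturbation of $x_a(c,\sigma,-1)$. It therefore makes a robust error on one of these two examples. This holds for every $\sigma$ in at least half of the blocks, so $\Risk(g_a;Q^a)\ge1/4$.
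\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m\ge W$ instances, $m_c$ of them in block $c$. The endpoints in block $c$ divide the line into at most $4Bm_c+1$ points and open intervals, and the labeling is constant as $t_c$ ranges over each piece. Thus the number of labelings is at most
\[
\prod_c(4Bm_c+1)\le(4Bm/W+1)^W\le(5Bm/W)^W.
\]
This proves the growth bound and shows that the VC dimension is $O(W\log B)$.

Conversely, let $h=\lfloor\log(2B)\rfloor$, and index $2^h$ half-integers by $\{0,1\}^h$. Those whose $j$th bit is $1$ can be selected by $2^{h-1}\le B$ intervals with integer endpoints. Doing this for every $j\in[h]$ in every block gives $Wh$ shattered instances. None is a center, so each has $\Uc(x)=\{x\}$. On $d\ge2$ shattered instances, every learner has expected error $\Omega(\min\{1,d/n\})$ for some realizable distribution \citep{HLW94}. Hence, for any $\Gc$,
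\[
\Ec_n(\Fc_{W,B},\Uc;\Gc)=\Omega\big(\min\{1,W\log B/n\}\big).
\]
This proves the theorem when $L<24k$.

If $L\ge24k$, then $k\le B/4$ under either hypothesis of the theorem, and the construction of Section~\ref{sec:construction} applies. Lemmas~\ref{lem:hidden} and~\ref{lem:layout}, with $w=W$ and \eqref{eq:params}, give the further bound $\frac18\min\{1,WL/(128kn)\}$. The larger of the two bounds proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:pixels}: Lower Bound for $\ell_\infty$ Attacks}

\subsection{Construction}

\paragraph{Balls as Subcubes.} Decode an image in $\{0,1,2,3\}^p$ to a bit string by reading pixels $0,1$ as bit $0$ and pixels $2,3$ as bit $1$. Encode a \emph{pattern} in $\{0,1,*\}^p$ as an image by $0\mapsto0$, $1\mapsto3$ and $*\mapsto1$. The corresponding one-pixel balls are $\{0,1\}$, $\{2,3\}$ and $\{0,1,2\}$. This gives two facts.
\begin{enumerate}
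\item[(P1)] Every perturbation of an encoded pattern decodes to a string that agrees with all its fixed bits.
\item[(P2)] If two patterns agree wherever both are fixed, their encodings have a common perturbation.
\end{enumerate}

\paragraph{The Function Class.} Put $w=W/2$ and $q=5kb$, and note that $b\ge6$. Identify $\mathbb F_2^b$ with the field of size $2^b$. Identify a string $\alpha\in\{0,1\}^q$ with a polynomial of degree less than $5k$ over this field. We write $\alpha_j$ for its $j$th bit and $\alpha(s)$ for its value at $s$. Parse a decoded image as
\[
(c,\sigma,\alpha^+,\alpha^-,\tau)\in[w]\times\mathbb F_2^b\times\{0,1\}^q\times\{0,1\}^q\times\{0,1\}^{[q]\times\{0,1\}}.
\]
This uses $\lceil\log w\rceil+b+4q\le p/2+21kb\le p$ bits. The block number is read modulo $w$, and unused bits are ignored.

A hypothesis has parameters $(s_c,a_c)_{c\in[w]}$, each an element of the field. It predicts
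\begin{equation}\label{eq:pixelclass}
\begin{cases}
(-1)^{\sum_j\tau(j,\alpha^+_j)},&\alpha^+=\alpha^-,\\
-1,&\alpha^+\ne\alpha^-\text{ and }\alpha^+(s_c)\ne a_c,\\
+1,&\alpha^+\ne\alpha^-\text{ and }\alpha^+(s_c)=a_c\ne\alpha^-(s_c),\\
\chi_\sigma(s_c),&\alpha^+\ne\alpha^-\text{ and }\alpha^+(s_c)=a_c=\alpha^-(s_c).
\end{cases}
\end{equation}
Let $\Fc$ be the class of these hypotheses.

\begin{lemma}\label{lem:pixelgrowth}
The class $\Fc$ has growth $(W,11k)$.
\end{lemma}

\begin{proof}
Take $m\ge W$ images, $m_c$ of them in block $c$. The images in block $c$ involve at most $2m_c$ polynomials. Two distinct ones agree at fewer than $5k$ points, so at most $10km_c^2$ pairs $(s_c,a_c)$ lie on two of their graphs. For every other pair, the last case of \eqref{eq:pixelclass} does not occur, and the labeling depends only on which graph, if any, contains the pair. Block $c$ thus has at most $10km_c^2+2m_c+1\le(5km_c+1)^2$ labelings. The product over blocks is at most $(5km/w+1)^{2w}\le(11km/W)^W$.
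\end{proof}

\paragraph{The Distributions.} For $\alpha,\omega\in\{0,1\}^q$, put $y=(-1)^{\sum_j\omega_j}$ and define a pattern as follows. Fix the fields $c$ and $\sigma$. Fix $\alpha^+=\alpha$ if $y=+1$, and $\alpha^-=\alpha$ if $y=-1$. Fix $\tau(j,\alpha_j)=\omega_j$ for every $j\in[q]$. Leave all other bits free. Let $x(c,\sigma,\alpha,\omega)$ be the encoding of this pattern. Let $Q^\alpha_{c,\sigma,y}$ be the law of $(x(c,\sigma,\alpha,\omega),y)$, where $\omega$ is uniform subject to $(-1)^{\sum_j\omega_j}=y$.

\begin{lemma}\label{lem:pixelrealizable}
A hypothesis with $a_c=\alpha(s_c)$ and $\chi_\sigma(s_c)=y$ has zero robust risk under $Q^\alpha_{c,\sigma,y}$.
\end{lemma}

\begin{proof}
By (P1), perturbations preserve all fixed bits. In the first case of \eqref{eq:pixelclass}, both polynomials equal $\alpha$, so the prediction is $(-1)^{\sum_j\omega_j}=y$. The second case cannot occur when $y=+1$, because then $\alpha^+=\alpha$. The third cannot occur when $y=-1$, because then $\alpha^-=\alpha$. The fourth gives $\chi_\sigma(s_c)=y$.
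\end{proof}

\subsection{An Accurate Predictor Determines the Polynomial}

Let $\rho_c(g,\alpha)$ be the average of $\Risk(g;Q^\alpha_{c,\sigma,y})$ over $\sigma$ and $y$.

\begin{lemma}\label{lem:unique}
For any predictor $g$ and block $c$, at most one $\alpha$ satisfies $\rho_c(g,\alpha)<1/2$.
\end{lemma}

\begin{proof}
Let $\alpha\ne\alpha'$, and choose $j_0$ with $\alpha_{j_0}\ne\alpha'_{j_0}$. Flipping bit $j_0$ is a bijection $\omega\mapsto\omega'$ from even strings to odd strings. Compare the patterns of $x(c,\sigma,\alpha,\omega)$ and $x(c,\sigma,\alpha',\omega')$. They fix different polynomial fields. They fix the same entry of $\tau$ only when $\alpha_j=\alpha'_j$, and then $j\ne j_0$ and $\omega_j=\omega'_j$. By (P2), the two images have a common perturbation. Their labels are opposite, so $g$ makes a robust error on one of them. Averaging over $\omega$ gives
\[
\Risk(g;Q^\alpha_{c,\sigma,+1})+\Risk(g;Q^{\alpha'}_{c,\sigma,-1})\ge1.
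\]
Add the same inequality with $\alpha$ and $\alpha'$ exchanged, and average over $\sigma$. This gives $\rho_c(g,\alpha)+\rho_c(g,\alpha')\ge1$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:pixels}]
The growth bound is Lemma~\ref{lem:pixelgrowth}. Let $\log|\Gc|\le kWb=2kbw$. Draw polynomials $\alpha^{(1)},\dots,\alpha^{(w)}$ independently and uniformly. By Lemma~\ref{lem:unique}, a fixed $g$ has $\rho_c(g,\alpha^{(c)})<1/2$ in at least $w/2$ blocks with probability at most $2^w2^{-qw/2}$. Moreover,
\[
|\Gc|\,2^{w-qw/2}\le2^{w(1-kb/2)}<1.
\]
So we can fix the polynomials in such a way that every $g\in\Gc$ has $\rho_c(g,\alpha^{(c)})\ge1/2$ in at least half of the blocks.

Apply Lemma~\ref{lem:hidden} with $Q_{c,\sigma,y}=Q^{\alpha^{(c)}}_{c,\sigma,y}$. We have just verified condition (ii). For condition (i), let $f^s$ have parameters $(s_c,\alpha^{(c)}(s_c))_{c\in[w]}$ and use Lemma~\ref{lem:pixelrealizable}. Take $x_0$ to be the all-zero image, on whose perturbations every hypothesis predicts $y_0=+1$. Since $w=W/2$ and $b\ge p/(84k)$, we conclude that
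\[
\Ec_n(\Fc,\Uc;\Gc)\ge\frac18\min\Big\{1,\frac{wb}{16n}\Big\}=\Omega\left(\min\Big\{1,\frac{Wp}{kn}\Big\}\right).\qedhere
\]
\end{proof}

\end{document}
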